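# A SHORT PROOF OF THE NUISANCE-ROBUST RISK BOUND FOR THE GENERALIZED R-LEARNER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-stage learners of treatment effects need protection against first-stage errors. The generalized R-learner (GRL) seeks it by penalizing the gradient of its second-stage model with respect to the nuisances, and its main guarantee is a *nuisance-robust population risk bound*. We prove this bound in three displayed inequalities, without expanding the loss and without auxiliary lemmas. The proof gives explicit constants and needs no upper bound on the conditional outcome variance. It also covers unclipped propensity estimates, which the original statement allows but the original proof does not handle. We show by examples that the variance floor, positivity and curvature conditions it uses cannot be removed. Finally, we derive the companion formula for the structural drift of the R-learner from one application of Cauchy–Schwarz.

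## 1 INTRODUCTION

Treatment effects are often learned in two stages: *nuisance* functions are estimated first and then passed to a *target* regression. In the R-learner (Nie & Wager, 2021), which builds on Robinson (1988), the target regression is partially linear. Anonymous (2026), henceforth *the GRL paper*, replaces it with a nonlinear model and adds a gradient penalty $\Omega$. The main guarantee, Proposition 7 of that paper, bounds the excess risk of the penalized minimizer over an oracle model $h_0$ by

$$\Omega(h_0)+\sqrt{\kappa\,\Omega(h_0)}\,\|\delta\eta\|+C\|\delta\eta\|^2,$$

where $\delta\eta$ is the nuisance error.

**The existing proof:** The only earlier proof we know is in Appendix C.7 of the GRL paper. It inserts a Taylor expansion into the squared loss and multiplies out. This leaves four remainder terms and a cross term containing the noisy regression residual. The cross term is then tied to the penalty by comparing conditional moments of that residual with those of the two nuisance residuals.

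**Contribution I – A proof that does not expand the loss:** We use two observations. First, the risk is Lipschitz in the $L^1$ distance between predictions, so the regression residual need not appear at all. Second, $\sqrt{\Omega}$ is a weighted $L^2$ norm of the nuisance residuals, so the triangle inequality recenters it at the true nuisances, where the assumptions apply. This proves the full statement under weaker hypotheses. The complete argument is Appendix A.1.

**Contribution II – Structural drift without an optimizer:** The other headline result of the GRL paper, its Proposition 3, computes the structural drift of the R-learner. We bound this drift from both sides without computing or differentiating the class-optimal treatment effect.

## 2 RELATED WORKS

**Orthogonal learners & risk transfer:** Foster & Syrgkanis (2023) use Neyman orthogonality to transfer excess-risk bounds from estimated to true nuisances. Van der Laan (2026) reviews such transfers and the standard *basic inequality* that compares a minimizer with a competitor. The GRL paper obtains a transfer from a penalty instead.

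We keep the outer scheme of the GRL paper, which bounds the change in risk for each model and lets the minimizer's penalty absorb its first-order term. Taylor-expanding the model, and bounding the penalty weights below through the variance floor and positivity, also come from that paper. Our simplification lies in how the change in risk is bounded.

**Gradient penalties & input perturbations:** Bishop (1995) relates squared-gradient penalties to training with noisy inputs. Finlay & Oberman (2019) use a Taylor bound on the loss to control an adversarial objective by a gradient-penalized one. Hoffman et al. (2019) stabilize predictions by penalizing the model's Jacobian.

Our proof likewise treats the nuisance error as an input perturbation. Its individual tools, including the Lipschitz property of the squared loss on a bounded range, are textbook facts.

## 3 PRELIMINARIES: THE ORTHOGONALITY-REGULARIZED OBJECTIVE

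Let $X$ be a covariate, $T\in\{0,1\}$ a treatment and $Y$ a square-integrable outcome. Put

$$Z=(Y,T),\qquad \eta_0=(l_0,e_0)=\mathbb E[Z\mid X],\qquad f_0=\mathbb E[Y\mid X,T].$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\odot$ for the coordinatewise product.

The analysis is at the population level, so the estimate $\hat\eta=(\hat l,\hat e)$ is a fixed square-integrable function of $X$. Its error is $\delta\eta=\hat\eta-\eta_0=(\Delta l,\Delta e)$, and we abbreviate $\delta=\|\delta\eta\|$.

**Risk and penalty:** The risk of a predictor $f(X,T)$ is $\mathcal L(f)=\|Y-f\|^2$. Since $Y-f_0$ is orthogonal to square-integrable functions of $(X,T)$,

$$\mathcal L(f)=\mathcal L(f_0)+\mathbb E[(f-f_0)^2].\tag{1}$$

Let $\mathcal H$ be a class of second-stage models. For $h\in\mathcal H$ and $\eta=(l,e)$, write $h(\eta)=h(X,l(X),T-e(X))$. Let $\nabla_\eta h=(\nabla_l h,\nabla_e h)$ be the gradient of $(l,e)\mapsto h(X,l,T-e)$. The GRL penalty, with gradients evaluated at $\hat\eta$, is

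$$\Omega(h)=\mathbb E\big[(\nabla_l h)^2(Y-\hat l)^2+(\nabla_e h)^2(T-\hat e)^2\big]=\big\|\nabla_\eta h(\hat\eta)\odot(Z-\hat\eta)\big\|^2.\tag{2}$$

**Assumption 1 (Boundedness and smoothness).** Each $h\in\mathcal H$ is twice continuously differentiable in its nuisance inputs. A constant $M$ bounds $|f_0|$, $|h|$, $|\nabla_\eta h|$ and the operator norm of $\nabla^2_\eta h$, uniformly over $\mathcal H$.

**Assumption 2 (Variance floor and positivity).** For some $\sigma_{\min},\alpha>0$, almost surely $\operatorname{Var}(Y\mid X,T)\ge\sigma_{\min}^2$ and $\alpha\le e_0\le1-\alpha$. We set $m=\min\{\sigma_{\min},\alpha\}$.

These are the hypotheses of the GRL paper, with its condition $\operatorname{Var}(Y\mid X,T)\le\sigma_{\max}^2$ weakened to $\mathbb E[Y^2]<\infty$.

## 4 NUISANCE-ROBUST POPULATION RISK BOUND

**Proposition 3 (Main bound).** *Under Assumptions 1 and 2, let $h^*$ minimize $\mathcal L(h(\hat\eta))+\Omega(h)$ over $\mathcal H$. Then, for every $h_0\in\mathcal H$,*

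$$\mathcal L(h^*(\eta_0))-\mathcal L(h_0(\eta_0))\le\Omega(h_0)+\sqrt{\kappa\,\Omega(h_0)}\,\|\delta\eta\|+C\|\delta\eta\|^2,\tag{3}$$

*where $\kappa=16M^2/m^2$ and $C=4M^2(1+1/m)^2$.*

*Proof.* See Appendix A.1. □

Taking $h_0$ to minimize $\mathcal L(h(\eta_0))$ gives Proposition 7 of the GRL paper, including the coefficient one on $\Omega(h_0)$. That statement does not name the norm on $\delta\eta$. Our $L^2$ version implies the $L^p$ version for every $2\le p\le\infty$.

### 4.1 Comparison with the existing proof

Table 1: The two proofs of Equation 3.

| | GRL paper, Appendix C.7 | Appendix A.1 |
|---|---|---|
| Squared loss | expanded, leaving a cross term and four remainder terms | one Lipschitz inequality |
| Residual $Y-h(\hat\eta)$ | conditional moment bounded, then compared with each penalty weight | does not appear |
| Upper variance bound | used for the cross term and the remainder | not used |
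| Overlap | used for $\hat e$ | used for $e_0$, as assumed |
| $\kappa$ | $(16M^2+4\sigma_{\max}^2)/m^2$ | $16M^2/m^2$ |
| $C$ | contains an unspecified constant | $4M^2(1+1/m)^2$ |

**Unclipped propensities:** The existing proof deduces $(T-\hat e)^2\ge\alpha^2$ from positivity. Positivity constrains only $e_0$, and this inequality fails when, for example, $T=0$ and $\hat e=\alpha/2$. As written, that proof therefore needs the extra hypothesis $\alpha\le\hat e\le1-\alpha$. Recentering at $\eta_0$ makes it unnecessary.

**Other losses:** Our proof uses only one property of the risk: $|\mathcal L(f)-\mathcal L(f')|\le G\,\mathbb E|f-f'|$ for predictors bounded by $M$, with $G=4M$. For any finite risk with this property, the same lines give Equation 3 with $\kappa=G^2/m^2$ and $C=G^2/(4m^2)+2GM/m+GM$. This includes the nonsmooth absolute and quantile losses.

### 4.2 Necessity of the remaining ingredients

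There is an even shorter argument if the class is *oracle-correct*, so that $h_0(\eta_0)=f_0$. Minimality, Equation 1 and the gradient bound give $\|h^*(\hat\eta)-f_0\|^2\le\Omega(h_0)+M^2\delta^2$. Hence

$$\|h^*(\eta_0)-f_0\|\le\sqrt{\Omega(h_0)}+2M\delta,$$

and squaring gives a bound of the required form. The theorem does not assume oracle-correctness, however. In general, each of the three hypotheses that this shortcut ignores is needed.

**Proposition 4 (Necessity).** *Delete any one of the variance floor, the positivity bound and the Hessian bound. Then there is a family of problems satisfying the remaining assumptions with fixed constants, in which $h_0$ minimizes $\mathcal L(h(\eta_0))$, $\Omega(h_0)=0$, and*

$$\mathcal L(h^*(\eta_0))-\mathcal L(h_0(\eta_0))=\delta+O(\delta^2)\qquad\text{as }\delta\to0.$$

*In particular, no fixed $\kappa$ and $C$ make Equation 3 hold throughout the family.*

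*Proof.* See Appendix A.2. □

## 5 STRUCTURAL-DRIFT ANALYSIS FOR THE R-LEARNER

Let $\tau_0=f_0(X,1)-f_0(X,0)$, so that $f_0=l_0+(T-e_0)\tau_0$. For a class $\mathcal T$ of functions of $X$, the *partially-linear structural drift* is

$$S_{\rm PL}=\inf_{\tau\in\mathcal T}\big\|\hat l+(T-\hat e)\tau-f_0\big\|^2 .$$

**Proposition 5 (Partially-linear structural drift).** *Assume positivity and $\tau_0\in\mathcal T$. With $b=\Delta l-\Delta e\,\tau_0$ and $u=(\Delta e)^2/(e_0(1-e_0))$,*

$$\mathbb E\Big[\frac{b^2}{1+u}\Big]\le S_{\rm PL}\le\mathbb E[b^2].\tag{4}$$

*Consequently $S_{\rm PL}=\mathbb E[b^2]+O(\|\delta\eta\|_\infty^4)$. If $\tau_0$ is bounded, the remainder is also $O(\|\delta\eta\|_3^3)$.*

*Proof.* See Appendix A.3. □

This recovers Proposition 3 of the GRL paper, which has a cubic remainder in an unspecified norm. The norm matters here: Appendix A.3 also shows that the remainder need not be cubic in $L^2$.

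## 6 CONCLUSIONS & DISCUSSION

The GRL risk bound follows from a triangle inequality for the penalty, a Lipschitz–Taylor bound for the risk, and completion of a square. Leaving the loss unexpanded removes the remainder bookkeeping, the residual comparisons and the upper variance bound together.

**Limitations.** Like the original, the result concerns population minimizers and does not address sampling or optimization error. The term $\Omega(h_0)$ belongs to the comparator and need not vanish with $\delta$, so Equation 3 alone does not imply consistency.

## A PROOFS

### A.1 Proof of Proposition 3 (main bound)

Fix $h\in\mathcal H$ and let $g=\nabla_\eta h(\hat\eta)$, a function of $(X,T)$. Given $(X,T)$, both coordinates of $Z-\eta_0$ have second moment at least $m^2$: the first by the variance floor, and the second because $|T-e_0|\ge\alpha$. Since $Z-\eta_0=(Z-\hat\eta)+\delta\eta$ and $|g|\le M$, the triangle inequality gives

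$$m\|g\|\le\|g\odot(Z-\eta_0)\|\le\sqrt{\Omega(h)}+M\delta.\tag{5}$$

By Taylor's theorem, $|h(\eta_0)-h(\hat\eta)|\le|g|\,|\delta\eta|+\frac M2|\delta\eta|^2$ pointwise. The square in Equation 1 is $4M$-Lipschitz on $[-2M,2M]$, so Cauchy–Schwarz and then Equation 5 give

$$\big|\mathcal L(h(\eta_0))-\mathcal L(h(\hat\eta))\big|\le4M\|g\|\delta+2M^2\delta^2\le2c\delta\sqrt{\Omega(h)}+K\delta^2,\tag{6}$$

where $c=2M/m$ and $K=2Mc+2M^2$.

Put $x=\sqrt{\Omega(h^*)}$ and $y=\sqrt{\Omega(h_0)}$. Minimality says that $\mathcal L(h^*(\hat\eta))-\mathcal L(h_0(\hat\eta))\le y^2-x^2$. Applying Equation 6 to both models,

$$\begin{aligned}\mathcal L(h^*(\eta_0))-\mathcal L(h_0(\eta_0))&\le y^2-x^2+2c\delta(x+y)+2K\delta^2\\&=y^2+2c\delta y+(c+2M)^2\delta^2-(x-c\delta)^2.\end{aligned}\tag{7}$$

Dropping the last square gives Equation 3, since $4c^2=\kappa$ and $(c+2M)^2=C$. □

### A.2 Proof of Proposition 4 (necessity)

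Let $X$ be constant and $T\sim\mathrm{Bernoulli}(e_0)$. Let $Y=\pm\sigma$ with equal probabilities, independently of $T$. Then $f_0=l_0=0$ and $\mathcal L(f)=\sigma^2+\mathbb E[f^2]$.

Take $\mathcal H=\{h_0,h_1\}$ with $h_0\equiv1$, so that $\Omega(h_0)=0$. For small $d>0$, make the following choices, where $r$ is the model input $T-e$.

| Deleted hypothesis | $\sigma$ | $e_0$ | $(\hat l,\hat e)$ | $h_1(x,l,r)$ | $\Omega(h_1)$ |
|---|---|---|---|---|---|
| Variance floor | $0$ | $1/2$ | $(d,1/2)$ | $1-\frac d2+\sin(d-l)$ | $d^2$ |
| Positivity bound | $1$ | $d^2$ | $(0,d^2+d)$ | $1-\frac d2+\sin(r+d^2+d)$ | $\le2d^2$ |
| Hessian bound | $1$ | $1/2$ | $(d,1/2)$ | $1+\frac d2\cos(\pi l/d)$ | $0$ |

The second row uses $\mathbb E[(T-\hat e)^2]=e_0(1-e_0)+d^2\le2d^2$. In every row $\delta=d$, and the retained hypotheses hold with $M=2$, $\sigma_{\min}=1$ and $\alpha=1/2$.

We have $h_1(\hat\eta)=1-d/2$ and $h_1(\eta_0)=1+d/2+O(d^3)$. The only exception is the event $\{T=1\}$ in the second row, which has probability $d^2$. Hence

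$$\mathbb E[h_1(\hat\eta)^2]+\Omega(h_1)=1-d+O(d^2),\qquad\mathbb E[h_1(\eta_0)^2]=1+d+O(d^2).$$

Both quantities equal $1$ for $h_0$. For small $d$, therefore, $h^*=h_1$, the oracle minimizer is $h_0$, and the excess risk is $d+O(d^2)$. □

### A.3 Proof of Proposition 5 (structural drift)

For $\tau\in\mathcal T$, the prediction error in arm $t\in\{0,1\}$ is

$$r_t=\hat l+(t-\hat e)\tau-f_0(X,t)=b+(t-\hat e)(\tau-\tau_0).$$

Choosing $\tau=\tau_0$ gives the upper bound. For every $\tau$ we have $\hat e\,r_1+(1-\hat e)r_0=b$. Cauchy–Schwarz, in its usual $\chi^2$ change-of-measure form, gives

$$b^2\le\Big(\frac{\hat e^2}{e_0}+\frac{(1-\hat e)^2}{1-e_0}\Big)\big(e_0r_1^2+(1-e_0)r_0^2\big)=(1+u)\,\mathbb E[r_T^2\mid X].$$

Dividing by $1+u$ and taking expectations gives the lower bound.

The two bounds differ by $\mathbb E[b^2u/(1+u)]$. Both remainder estimates follow from

$$\frac u{1+u}\le\min\{u,\sqrt u\},\qquad u\le\frac{|\delta\eta|^2}{\alpha(1-\alpha)},\qquad b^2\le(1+\tau_0^2)|\delta\eta|^2,$$

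where $\mathbb E[\tau_0^2]<\infty$ by positivity and square-integrability of $Y$. □

**The $L^2$ remainder:** Let $\mathcal T$ be unrestricted, $e_0=1/2$, $\tau_0=0$ and $\Delta l=\Delta e=\frac14\mathbf 1_A$, where $\mathbb P(X\in A)=p$. The choice $\tau=\frac15\mathbf 1_A$ gives $(r_1,r_0)=(\frac3{10},\frac1{10})\mathbf 1_A$. Thus $S_{\rm PL}\le p/20$, whereas $\mathbb E[b^2]=p/16$. The gap is at least $p/80$, while $\|\delta\eta\|_2^3=(p/8)^{3/2}$. Letting $p\to0$ rules out an $O(\|\delta\eta\|_2^3)$ remainder.
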